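\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\eq}{\triangleq}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\dig}{\operatorname{dig}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{ex}{Example}[section]
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}

\title{A Computation-Rate Theorem for Random Linear Plants with Markovian Processor Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many logic operations per sample are needed to control an unstable plant. The plant is linear and fully actuated, and its $n\times n$ matrix has independent centered Gaussian entries of variance $\alpha^2/n$, with $\alpha>1$. The processor has speed $\Lambda$. Its availability follows a fixed irreducible finite Markov chain, under which an outage persists with probability below $\alpha^{-2}$. With probability tending to one as $n$ grows, and up to powers of $\ln n$, two laws hold. For $\Lambda$ between $n$ and $n^2$, the logarithm of the best achievable mean-square disturbance gain is $n^2/\Lambda$. For time-varying model errors of relative size $\varepsilon$, at most a fixed negative power of $n$, the least speed which permits stabilization is $n+n^2/\ln(1/\varepsilon)$. The lower bounds are unconditional. They allow unlimited memory, buffering and off-line design, and a number of free branching decisions per sample proportional to $n$. The upper bounds are attained by calculating buffered input sequences through fast convolutions.
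\end{abstract}

\section{Introduction}
A control task which shares an embedded processor receives a limited and random amount of computation in each sampling period. This has prompted bounds on the effort of on-line optimization~\cite{mf98}, event-triggered implementations~\cite{t07}, and anytime algorithms~\cite{bb04,g10}. In the sequence-based approach of Quevedo and Gupta~\cite{qg13}, spare processor time is spent on future inputs, and a buffer releases them during outages. Quevedo, Ma and Gupta~\cite{qmg15} gave sufficient conditions for the stability of this scheme under Markovian availability, and asked how it is affected by process noise. Extensions to event-triggered and wireless loops appear in~\cite{qgmy14,lqlv20}.

The analyses in~\cite{qg13,qmg15,qgmy14,lqlv20} count evaluations of a given control law, and they concern particular algorithms. They leave open how much computation the \emph{plant} demands. For communication, the corresponding question is answered by the data-rate theorem~\cite{tm04,ne04}, which also covers Markovian rates~\cite{mcf13}. That theory, including recent work on rate--cost trade-offs~\cite{ack26}, treats computation as free. Hardness results such as~\cite{acnt26} concern the off-line design of a controller, and not the cost of running it.

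In this note we count two-input logic operations and optimize over all algorithms. As in~\cite{qmg15}, storing, shifting and erasing data cost nothing. We consider fully actuated linear plants of order $n$ with a dense Gaussian matrix, whose spectral radius tends to $\alpha>1$. At time $k$ the processor executes $\Lambda g(k)$ operations, where $g$ is a fixed irreducible finite Markov chain which remains in state zero with probability below $\alpha^{-2}$. For all but a vanishing fraction of such plants, Theorem~\ref{thm:main} shows that the optimal mean-square response $J_0^*$ to unit disturbances obeys
\[
 c\,\frac{n^2}{\Lambda\ln n}\le \ln J_0^*\le C\,\frac{n^2\ln^2 n}{\Lambda},
 \qquad\text{whenever}\quad Cn\ln n\le\Lambda\le \frac{cn^2}{\ln^2 n}.
\]
It also shows that, for time-varying model errors of size $\varepsilon\le n^{-C}$, the critical speed for stabilization is $n+n^2/\ln(1/\varepsilon)$, up to logarithmic factors. Thus an exactly known plant can be stabilized with almost linear effort, although its matrix has $n^2$ entries. The saving has an exponential price in both performance and robustness. To the best of our knowledge, these are the first bounds on the on-line computation required for stabilization of dense plants which match up to logarithmic factors.

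Several of our tools are known. The lower bound builds on the rotation-invariance argument by which Chen and Hazan~\cite{ch21}, following~\cite{bhsw20}, obtained an exponential start-up cost for \emph{unknown} Gaussian plants. Here the plant is known to the designer, and the bound holds in steady state. We bridge this difference by combining circuit counting~\cite{s49} with a multi-instance argument of the kind used for algorithms with advice~\cite{cglq20}. The upper bound uses displacement rank~\cite{kkm79}, as do fast block Krylov solvers~\cite{eggsv07,pv21}, together with zooming~\cite{bl00}.

Section~\ref{sec:model} formulates the problem, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:markov} condenses the availability process into an effective rate. Section~\ref{sec:stab} gives upper and lower bounds on performance, and Section~\ref{sec:robust} treats model errors. Section~\ref{sec:main} combines these results and relates them to earlier ones. Section~\ref{sec:concl} concludes.

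\paragraph*{Notation}
We write $\N_0$ for the nonnegative integers, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $^\top$ for transposition. The binary digit of $y\in\R$ at position $p\in\Z$ is $\dig_p(y)\eq\lfloor 2^{-p}y\rfloor \bmod 2$, so negative numbers are in two's complement. The cube $\mathcal{W}\eq[-n^{-1/2},n^{-1/2}]^n$ lies in the unit ball. The letters $c$ and $C$ denote small and large positive constants, which may differ between statements. All maps are Borel measurable.

\section{Control with a Limited Number of Logic Operations}
\label{sec:model}
Consider the plant
\begin{equation}
\label{eq:plant}
 x(k+1)=Ax(k)+Bu(k)+w(k),\qquad |w(k)|\le 1+\varepsilon|x(k)|,
\end{equation}
where $x(k)\in\R^n$, $n\ge2$, $x(0)=0$ and $\varepsilon\in[0,1]$. The term $w$ accounts for process noise and for time-varying model errors of size at most $\varepsilon$. At time $k$ the processor can execute $N(k)$ instructions.

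\begin{ass}
\label{ass:markov}
The process $N$ is an irreducible homogeneous Markov chain on a finite subset of $\N_0$, with transition probabilities $q_{ij}$. If $0$ is not a state, we set $q_{00}=0$.
\end{ass}

This assumption is in force throughout.

\begin{defn}
\label{def:alg}
An \emph{algorithm with branching rate} $\beta\ge0$ acts as follows at each time $k$.
\begin{enumerate}
\item A supervisor chooses a message from an alphabet of size at most $e^{\beta n}$. The message is an arbitrary function of $x(0),\dots,x(k)$ and $N(0),\dots,N(k)$.
\item A list of at most $N(k)$ instructions is executed. The list is an arbitrary function of the messages and the values of $N$ up to time $k$. Each instruction applies a Boolean function to two bits. Each of these is the result of an earlier instruction, or a digit $\dig_p(x_i(t))$ with $t\le k$ and $p\in\Z$. The instruction may also use its result $r\in\{0,1\}$ to place one entry $\pm2^{p'}r$, $p'\in\Z$, in a buffer, addressed to an input $u_{i'}(t')$ with $t'\ge k$.
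\item Any buffer entries may be erased, again as a function of the messages and the values of $N$ up to time $k$. The input $u_i(k)$ is the sum of the remaining entries addressed to it.
\end{enumerate}
\end{defn}

For $\beta=0$ this is a Boolean circuit which unfolds in time. As is usual for circuits, addressing is not charged. Word lengths and memory are unlimited, and the whole design may depend on $A$ and $B$. The supervisor models conditional jumps, triggering rules and gain scheduling, all evaluated free of charge. Our lower bounds allow a supervisor, whereas our upper bounds do not use one.

A disturbance is \emph{admissible} if it obeys the bound in~\eqref{eq:plant} and each $w(k)$ is a function of $N(0),\dots,N(k)$ and of a random element independent of $N$. This includes causal dependence on the state.

\begin{defn}
The cost of an algorithm is $J_\varepsilon\eq\sup_w\limsup_{k\to\infty}\E\{|x(k)|^2\}$, where $w$ ranges over admissible disturbances. The algorithm is \emph{stabilizing} if $J_\varepsilon<\infty$. The infimum of $J_\varepsilon$ over algorithms with branching rate $\beta$ is denoted by $J_\varepsilon^*$.
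\end{defn}

Our algorithm applies to every controllable plant. Its near-optimality will be established for the following ensemble, in which neither sensing nor actuation is restricted.

\begin{ass}
\label{ass:gauss}
$B=I_n$, and the entries of $A$ are independent Gaussian variables with mean zero and variance $\alpha^2/n$, where $\alpha>1$ is fixed.
\end{ass}

The matrix $A$ is drawn once and revealed to the designer, and $J_\varepsilon$ is evaluated for that matrix. A statement holds \emph{with high probability} if it holds on a set of matrices whose probability tends to one as $n\to\infty$. We use two facts about this ensemble.
\begin{itemize}
\item[(F1)] For fixed $t\ge1$, we have $\|A^t\|\le(t+2)\alpha^t$ with high probability~\cite{by86}. In particular, $\|A\|\le3\alpha$. By submultiplicativity, for fixed $a_0>\alpha$, with high probability $\|A^t\|\le na_0^t$ for all $t\ge0$.
\item[(F2)] For fixed $b\in(0,\alpha)$, the fraction of eigenvalues of modulus greater than $b$ tends in probability to $1-b^2/\alpha^2$. This is the circular law~\cite{tv10}.
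\end{itemize}

\section{Sequence-based Control Algorithm}
\label{sec:alg}
The algorithm uses only $m$ sensors and $m$ actuators, even when more are available. It maps a record of measurements directly to a sequence of inputs, without forming a state estimate.

Choose columns $B_1,\dots,B_m$ of $B$ and rows $C_1,\dots,C_m$ of $I_n$, where $m\le n$. Choose also nonnegative integers $\nu_i$, $\nu_i'$ with $\sum_i\nu_i=\sum_i\nu_i'=n$, such that the matrices
\[
 \Cc\ \text{ with columns } A^tB_i\ \ (0\le t<\nu_i),\qquad
 \Oc\ \text{ with rows } C_iA^t\ \ (0\le t<\nu_i')
\]
are invertible. Such a choice exists whenever $(A,B)$ is controllable. Columns and rows are indexed by pairs $(i,t)$. Put $\nu\eq\max_i\max\{\nu_i,\nu_i'\}$, and let $a_0\ge1$ and $\Gamma\ge n$ satisfy
\begin{equation}
\label{eq:Gamma}
 \|B\|,\ \|\Cc^{-1}\|,\ \|\Oc^{-1}\|\le\Gamma,\qquad \|A^t\|\le\Gamma a_0^t\quad\forall t\in\N_0 .
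\end{equation}
Time is divided into frames of length $F\ge4\nu$. Without disturbances, the record $y=\Oc x(0)$ is collected at the start of a frame. The sequence $-My$, where
\[
 M\eq\Cc^{-1}A^F\Oc^{-1},
\]
then steers $x(F)$ to zero if it is applied at the end of the frame. Although $M$ is dense, it can be applied cheaply.

\begin{lem}
\label{lem:circuit}
Let $P\ge2$ be an integer with $2^P\ge\max\{n,\|M\|\}$. There is a fixed list of at most $CnmP\ln(nP)$ instructions, with $C$ absolute, having the following property. Given the digits of any $y\in(2^{-P}\Z\cap[-2^P,2^P))^n$, it produces the digits of a vector $\vec u$ with $|\vec u+My|\le\sqrt n\,2^{-P}$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:circuit}.
\end{IEEEproof}

Let $\kappa$ and $\Theta$ be the smallest powers of two with $\kappa\ge F\Gamma a_0^F$ and $\Theta\ge2\Gamma a_0^F$. Set $P=8\log_2\kappa$ and $s_{\min}=2\kappa^8$. Fig.~\ref{fig:alg} states the resulting Algorithm~S. Its scale $s$ is a power of two which depends only on the past of $N$. Scaling by $s$ is therefore a shift, and no supervisor is needed.

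\begin{figure}[h!]
\noindent\rule{\linewidth}{0.2mm}
Start with $s\leftarrow s_{\min}$. In each frame, with time counted from the start of the frame:
\begin{enumerate}
\item During times $0,\dots,\nu-1$, record $y(i,t)=2^{-P}\lfloor2^PC_ix(t)/s\rfloor$ for $t<\nu_i'$, using digit positions $-P,\dots,P$.
\item During times $\nu,\dots,F-\nu-1$, execute the list of Lemma~\ref{lem:circuit} as processor time permits. Place the digits of $s\,\vec u(i,t)$ in the buffer, addressed to the input of column $B_i$ at time $F-1-t$.
\item If the list is completed, let the buffer play out and set $s\leftarrow\max\{s/2,s_{\min}\}$ for the next frame. Otherwise, erase the buffer and set $s\leftarrow\Theta s$.
\end{enumerate}
\noindent\rule{\linewidth}{0.2mm}
\caption{Algorithm S.}
\label{fig:alg}
\end{figure}

We will take $F$ and $P$ of the same order. The word length then cancels from the effort per sample, which is about $nm$.

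\section{Markov Chain Model and Analysis}
\label{sec:markov}
\subsection{The effective computation rate}
The mean of $N$ does not determine mean-square stability, because rare shortages are amplified exponentially. Let $r(\theta)$ be the spectral radius of $\mathcal{Q}_\theta\eq[q_{ij}e^{-\theta j}]$. It is continuous and nonincreasing, with $r(0)=1$ and $r(\theta)\to q_{00}$ as $\theta\to\infty$. For $a>1$, define the \emph{effective computation rate}
\begin{equation}
\label{eq:rate}
 R(a)\eq\sup\{R>0\colon a^2r(1/R)\le1\},\qquad \sup\emptyset\eq0 .
\end{equation}
It is analogous to the effective capacity of a channel~\cite{wn03}. The rate $R(a)$ is finite, and it is positive if $a^2q_{00}<1$.

When $R(a)>0$, the matrix $\mathcal{Q}_{1/R(a)}$ has Perron root $a^{-2}$ and a positive right eigenvector $\phi$. We then put $\mu(a)\eq\max_i\phi_i/\min_i\phi_i$, and otherwise $\mu(a)\eq1$. This number reflects the memory of the chain, and equals one for i.i.d.\ availability.

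\begin{ex}
If $N(k)=\Lambda$ for all $k$, then $R(a)=\Lambda/(2\ln a)$. For an on--off processor with states $\{0,\Lambda\}$ and $a^2q_{00}<1$, solving $\det(I_2-a^2\mathcal{Q}_{1/R})=0$ gives
\[
 R(a)=\Lambda\Big/\ln\Big(a^2q_{\Lambda\Lambda}+\frac{a^4q_{\Lambda0}q_{0\Lambda}}{1-a^2q_{00}}\Big).
\]
\end{ex}

\subsection{The time needed to execute a given number of instructions}
Write $S_k(T)\eq N(k+1)+\dots+N(k+T)$. For $G,H\in\N_0$, let
\begin{equation}
\label{eq:Delta}
 \Delta_k\eq\max\{T\in\{0,\dots,H\}\colon S_k(T)\le G\}.
\end{equation}

\begin{lem}
\label{lem:markov}
Let $1<a<b$ and $R(a)>0$. Conditionally on $N(0),\dots,N(k)$,
\begin{align}
 \Prob\{S_k(T)\le G\}&\le\mu(a)\,e^{G/R(a)}a^{-2T},\quad\forall T\in\N_0,\label{eq:tail}\\
 \E\{b^{2\Delta_k}\}&\ge\frac{1}{a^2\mu(a)}\min\big\{e^{G/R(a)},(b/a)^{2H}\big\}.\label{eq:moment}
\end{align}
\end{lem}
\begin{IEEEproof}
Put $Y_T=a^{2T}e^{-S_k(T)/R(a)}$. The eigenvector equation shows that $Y_T\phi_{N(k+T)}$ is a martingale. Hence $1/\mu(a)\le\E\{Y_\tau\}\le\mu(a)$ for every bounded stopping time $\tau$. Taking $\tau=T$ and using Markov's inequality gives~\eqref{eq:tail}.

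Next take the stopping time $\tau=\Delta_k+1$. Either $S_k(\tau)>G$ or $\Delta_k=H$. In both cases
\[
 Y_\tau\le a^2b^{2\Delta_k}\max\{e^{-G/R(a)},(a/b)^{2H}\},
\]
which gives~\eqref{eq:moment}.
\end{IEEEproof}

\section{Stability Analysis}
\label{sec:stab}
\subsection{Stability with Algorithm S}
The first result does not require Assumption~\ref{ass:gauss}.

\begin{theorem}
\label{thm:upper}
Suppose that~\eqref{eq:Gamma} holds, let $a>a_0$, and put $L\eq\nu+\ln(\Gamma\mu(a))$. There is a constant $C$, depending only on $a_0$ and $a$, such that if
\[
 R(a)\ge Cnm\ln(nL),
\]
then Algorithm S, with a suitable frame length, achieves $\ln J_\varepsilon\le CL$ for all $\varepsilon\le e^{-CL}$.
\end{theorem}
\begin{IEEEproof}
Put $\omega=\ln(a/a_0)$. Take $F=\lceil C'L\rceil$, with $C'=C'(a_0,a)$ so large that $F\ge4\nu$ and
\begin{equation}
\label{eq:F}
 e^{\omega F}\ge64\,\Gamma^2\mu(a)a^{4\nu}.
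\end{equation}
Then $\ln\kappa$ and $P$ are $O(L)$, and we may assume $\varepsilon\le\kappa^{-14}$. By~\eqref{eq:Gamma},
\[
 \kappa\ge4n\ge8,\qquad \|A^F\|\le\kappa,\qquad\sum_{t<F}\|A^t\|\le\kappa,\qquad\|\Cc\|\le\kappa^2,\qquad\|M\|\le\kappa^3 .
\]

Consider a frame which starts with $|x(0)|\le s$. We show by induction on $t$ that $|x(t)|\le\kappa^5s$ for $t\le F$. Suppose that this holds before time $t$. Then all disturbances so far in the frame have norm at most $1+\kappa^{-9}s\le\kappa^{-8}s$. Their total contribution to any state up to time $t$ is at most $\kappa^{-7}s$. Until an input is applied, the state therefore has norm at most $2\kappa s$, and the record does not overflow. Once the record is complete,
\[
 |sy-\Oc x(0)|\le\sqrt n(\kappa^{-7}+\kappa^{-8})s\le\kappa^{-6}s .
\]
If the calculation is completed, Lemma~\ref{lem:circuit} gives
\begin{equation}
\label{eq:uerr}
 |s\vec u+\Cc^{-1}A^Fx(0)|\le\kappa^{-3}s+\sqrt n\,\kappa^{-8}s\le2\kappa^{-3}s .
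\end{equation}
Thus $|s\vec u|\le2\kappa^2s$ and $|x(t)|\le2\kappa s+2\kappa^4s\le\kappa^5s$, which closes the induction.

After a completed calculation, the inputs contribute $s\,\Cc\vec u$ to $x(F)$. By~\eqref{eq:uerr}, $|x(F)|\le(2\kappa^{-1}+\kappa^{-7})s\le s/2$. After an incomplete one, $|x(F)|\le(\Gamma a_0^F+1)s\le\Theta s$. Hence every frame starts with $|x|\le s$.

The list has $G=O(nmF\ln(nL))$ instructions, so $G/R(a)\le\omega F$ when $C$ is large. By~\eqref{eq:tail} and~\eqref{eq:F}, the conditional probability $p$ that it is not completed, given the previous frames, satisfies
\[
 \Theta^2p\le16\,\Gamma^2a_0^{2F}\mu(a)e^{\omega F}a^{-2(F-2\nu)}\le1/4 .
\]
The scales $s_l$ of successive frames thus obey $\E\{s_{l+1}^2\}\le s_{\min}^2+\E\{s_l^2\}/2$. It follows that $\E\{s_l^2\}\le2s_{\min}^2$ for all $l$, and $J_\varepsilon\le8\kappa^{26}$.
\end{IEEEproof}

In particular, if the plant is controllable from one input and observable from one state component, we may take $m=1$. An effective rate of order $n\ln(nL)$ then suffices for stabilization with $\varepsilon=0$. The conditioning of the plant enters this rate only through $\ln\ln\Gamma$.

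Larger values of $m$ improve performance, provided that $\Cc$ and $\Oc$ are adequately conditioned. Bounds of this type for symmetric matrices and random starting blocks appear in~\cite{pv21,cemmr25}. Our ensemble admits the short argument in Appendix~\ref{app:krylov}.

\begin{lem}
\label{lem:krylov}
Suppose that Assumption~\ref{ass:gauss} holds. Let $E$ consist of the first $m$ columns of $I_n$. Let $\Cc$ and $\Oc^\top$ consist of the first $n$ columns of $[E\ \ AE\ \ A^2E\ \cdots]$ and $[E\ \ A^\top E\ \ (A^\top)^2E\ \cdots]$, respectively, so that $\nu=\lceil n/m\rceil$. With high probability, $\|\Cc^{-1}\|,\|\Oc^{-1}\|\le n^{6\nu}$ for all $m\le n$.
\end{lem}

From now on, fix $1<\alpha_-<\alpha<\alpha_+$ and abbreviate
\[
 R_\pm\eq R(\alpha_\pm),\qquad\mu\eq\max\{\mu(\alpha_-),\mu(\alpha_+)\}.
\]
In the rest of this section and in Section~\ref{sec:robust}, constants depend only on $\alpha_-$, $\alpha$ and $\alpha_+$. The exceptional sets of matrices do not depend on the chain, the algorithm or $\varepsilon$. In proofs, $n$ is taken to be large.

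\begin{coro}
\label{cor:upper}
Under Assumption~\ref{ass:gauss}, the following holds with high probability. Suppose that $R_+\ge Cn\ln n$ and $\mu\le e^n$, and put
\[
 L_+\eq\frac{n^2\ln^2n}{R_+}+\ln(n\mu).
\]
Then Algorithm S, with suitable parameters, achieves $\ln J_\varepsilon\le CL_+$ for all $\varepsilon\le e^{-CL_+}$.
\end{coro}
\begin{IEEEproof}
Fix $a_0\in(\alpha,\alpha_+)$, and let $C'$ be the constant of Theorem~\ref{thm:upper} for $a=\alpha_+$. Take
\[
 m=\min\{n,\lfloor R_+/(3C'n\ln n)\rfloor\}\ge1 .
\]
By (F1) and Lemma~\ref{lem:krylov}, \eqref{eq:Gamma} holds with $\Gamma=n^{6\nu}$. Thus $L\le7\nu\ln n+\ln\mu\le n^2$, so $\ln(nL)\le3\ln n$ and Theorem~\ref{thm:upper} applies. Since $\nu\le1+6C'n^2\ln n/R_+$, we have $L=O(L_+)$.
\end{IEEEproof}

\subsection{Limits for arbitrary algorithms}
Fix $b\in(\alpha_-,\alpha)$. The next lemma is the core of the converse. It says that a fresh disturbance keeps growing until about $n^2/\ln n$ further instructions have been executed, or about $n$ samples have passed. This is so regardless of what was calculated or buffered beforehand.

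\begin{lem}
\label{lem:window}
Suppose that Assumption~\ref{ass:gauss} holds. There are $c_0,\gamma\in(0,1/8]$ such that, for each sufficiently small fixed $\beta>0$ and with
\begin{equation}
\label{eq:GH}
 G\eq\lfloor c_0n^2/\ln n\rfloor,\qquad H\eq\lfloor\gamma n\rfloor,
\end{equation}
the following holds with high probability.

Take any algorithm with branching rate $\beta$, any $k\in\N_0$ and $T\in\{0,\dots,H\}$, any power of two $s$, and $\eta\in\{1,2^{-n}\}$. Fix the history up to and including $u(k)$, and fix $N(k+1),\dots,N(k+T)$ with sum at most $G$. Let $w(k)=sv(0)$ and $w(k+t)=\eta sv(t)$ for $1\le t\le T$, where the $v(t)$ are independent and uniform on $\mathcal{W}$. Then $\xi(t)\eq x(k+1+t)/s$ satisfies
\begin{equation}
\label{eq:window}
 \Prob\Big\{|\xi(T)|\le b^T/30,\ \ \max_{0\le t\le T}|\xi(t)|\le2^{n^2}\Big\}\le e^{-\beta n}.
\end{equation}
\end{lem}
\begin{IEEEproof}
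See Appendix~\ref{app:window}.
\end{IEEEproof}

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{ass:gauss}, there are $\beta,c,C>0$ such that the following holds with high probability for algorithms with branching rate $\beta$. If $R_-\le cn$, then $J_0^*=\infty$. Otherwise,
\[
 \ln J_0^*\ge c\,\frac{n^2}{R_-\ln n}-C\ln(n\mu).
\]
Both bounds are already forced by i.i.d.\ disturbances which are uniform on $\mathcal{W}$.
\end{theorem}
\begin{IEEEproof}
Let $w$ be i.i.d.\ uniform on $\mathcal{W}$ and independent of $N$.

The first claim follows from a volume argument, as in data-rate theory~\cite{ne04,mcf13}. By (F2), $A$ has $d\ge\sigma n$ eigenvalues of modulus above $b$, where $\sigma=(1-b^2/\alpha^2)/2$. Hence there is a real $d\times n$ matrix $\Pi$ with orthonormal rows such that $\Pi A=A_u\Pi$ and $|\det A_u|\ge b^d$. Take $\beta$ small enough for Lemma~\ref{lem:window} and such that $be^{-\beta/\sigma}\ge\alpha_-$.

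Given $N$, the inputs $u(0),\dots,u(T)$ are determined by the messages and the results of the instructions. They thus lie in a set of at most $e^{\beta n(T+1)}2^{N(0)+S_0(T)}$ sequences. For each such sequence, and for fixed $w(1),\dots,w(T)$, the vector $\Pi x(T+1)$ is a translate of $A_u^T\Pi w(0)$. Since $\Pi w(0)$ has a bounded density, a union bound gives
\[
 \Prob\{|x(T+1)|\le\rho\,|\,N\}\le Ke^{\beta nT}2^{S_0(T)}(\rho b^{-T})^d,\quad\forall\rho>0 .
\]
Here $K$, and $K'$, $K''$ below, are positive constants which may depend on the plant and the chain, but not on $T$. Choose $\rho$ so that the right side equals $1/2$. With $\theta=2/(\sigma n)$ we obtain
\[
 \E\{|x(T+1)|^2\}\ge K'\alpha_-^{2T}\E\{e^{-\theta S_0(T)}\}\ge K''\big(\alpha_-^2r(\theta)\big)^T,
\]
where the last step uses the positive Perron vector of $\mathcal{Q}_\theta$. If $R_-<\sigma n/2$, then~\eqref{eq:rate} gives $\alpha_-^2r(\theta)>1$, and so $J_0^*=\infty$.

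Now let $R_-\ge\sigma n/2$, and define $\Delta_k$ by~\eqref{eq:Delta} and~\eqref{eq:GH}. Since $G/R_-=O(n/\ln n)$, the minimum in~\eqref{eq:moment} is attained by its first term. Therefore
\begin{equation}
\label{eq:Omega}
 \E\{b^{2\Delta_k}\,|\,N(0),\dots,N(k)\}\ge\Omega\eq\frac{e^{G/R_-}}{\alpha_-^2\mu}.
\end{equation}
Suppose that $\E\{|x(t)|^2\}\le J$ for all $t\ge k$. For $T\le H$, Lemma~\ref{lem:window} with $s=\eta=1$, followed by Markov's inequality, yields
\begin{align*}
 \tfrac12\Prob\{\Delta_k\ge T\}
 &\le\Prob\{|x(k+1+T)|>b^T/30\}+\sum_{t=0}^T\Prob\{|x(k+1+t)|>2^{n^2}\}\\
 &\le901\,Jb^{-2T}.
\end{align*}
Hence $\Omega\le\sum_{T=0}^Hb^{2T}\Prob\{\Delta_k\ge T\}\le1802\,nJ$. Taking logarithms proves the second claim.
\end{IEEEproof}

\section{Robustness to Model Errors}
\label{sec:robust}
When $\varepsilon>0$, a large excursion permits a proportionally large disturbance. The growth found above can then be repeated indefinitely, and a performance limit turns into a limit on stabilizability.

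\begin{theorem}
\label{thm:robust}
Under Assumption~\ref{ass:gauss}, there are $\beta,c>0$ such that the following holds with high probability. If $\varepsilon\in(0,1]$ and
\[
 R_-\le c\,\frac{n^2}{\ln n\;\ln(n\mu/\varepsilon)},
\]
then no algorithm with branching rate $\beta$ is stabilizing.
\end{theorem}
\begin{IEEEproof}
By the previous proof we may assume $R_-\ge\sigma n/2$, so that~\eqref{eq:Omega} holds. For $c\le c_0/6$ we have $3\ln(n\mu/\varepsilon)\le G/R_-=O(n/\ln n)$. Consequently,
\begin{equation}
\label{eq:eps}
 \varepsilon^2\Omega\ge14400,\qquad\varepsilon\ge30\cdot2^{-n}.
\end{equation}

Let $v(k)$ be i.i.d.\ uniform on $\mathcal{W}$ and independent of $N$. We build the disturbance in cycles, starting from $k_0=0$. Let $s_l$ be the largest power of two not exceeding $1+\varepsilon|x(k_l)|$. Set
\[
 w(k_l)=s_lv(k_l),\qquad w(k)=2^{-n}s_lv(k)\quad\text{for }k_l<k<k_{l+1}.
\]
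Here $k_{l+1}=k_l+1+t$, for the first $t\ge0$ at which one of the following occurs:
\[
 \text{(i) } |x(k_l+1+t)|\le s_lb^t/30;\qquad
 \text{(ii) } |x(k_l+1+t)|>2^{n^2}s_l;\qquad
 \text{(iii) } t=\Delta_{k_l}.
\]
Each condition can be decided at time $k_l+1+t$. For $k_l<k<k_{l+1}$ we have $|x(k)|>s_l/30$, so~\eqref{eq:eps} gives $|w(k)|\le\varepsilon|x(k)|$. The disturbance is therefore admissible.

Condition on the history up to $u(k_l)$ and on $N$. If the cycle ends through (i) at $t$, then $t\le\Delta_{k_l}$ and the event in~\eqref{eq:window} occurs with $T=t$ and $\eta=2^{-n}$. Thus the cycle ends through (i) with probability at most $(H+1)e^{-\beta n}\le1/2$. In the other cases, $|x(k_{l+1})|\ge s_lb^{\Delta_{k_l}}/30$. Since $s_{l+1}\ge\varepsilon|x(k_{l+1})|/2$, the strong Markov property, \eqref{eq:Omega} and~\eqref{eq:eps} give
\[
 \E\{s_{l+1}^2\}\ge\frac{\varepsilon^2\Omega}{7200}\,\E\{s_l^2\}\ge2\,\E\{s_l^2\}.
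\]
As $s_l\le1+|x(k_l)|$ and $k_l\le l(H+1)$, we find
\[
 \sum_{k=0}^{l(H+1)}\E\{(1+|x(k)|)^2\}\ge2^l,\quad\forall l\in\N_0 .
\]
Each term is finite, because each input takes finitely many values. Hence $\limsup_k\E\{|x(k)|^2\}=\infty$.
\end{IEEEproof}

\section{The Computation-Rate Theorem and Its Relationship to Previous Results}
\label{sec:main}
The upper and lower bounds meet when the availability pattern is fixed and the speed of the processor varies. Below, $1/\ln(1/\varepsilon)$ is read as zero when $\varepsilon=0$.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:gauss} holds. Let $N(k)=\Lambda g(k)$, where $\Lambda$ is a positive integer and $g$ is an irreducible Markov chain on a finite subset of $\N_0$ which does not depend on $n$ and has $\alpha^2q_{00}<1$. There are $\beta_0,c,C>0$, depending only on $\alpha$ and the chain, such that with high probability the following holds for every branching rate $\beta\in[0,\beta_0]$.
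\begin{enumerate}
\item If $Cn\ln n\le\Lambda\le cn^2/\ln^2n$, then
\[
 c\,\frac{n^2}{\Lambda\ln n}\le\ln J_0^*\le C\,\frac{n^2\ln^2n}{\Lambda}.
\]
\item If $0\le\varepsilon\le n^{-C}$, then
\begin{align*}
 J_\varepsilon^*&=\infty&&\text{whenever}\quad\Lambda\le c\Big(n+\frac{n^2}{\ln n\,\ln(1/\varepsilon)}\Big),\\
 J_\varepsilon^*&<\infty&&\text{whenever}\quad\Lambda\ge C\Big(n\ln n+\frac{n^2\ln^2n}{\ln(1/\varepsilon)}\Big).
\end{align*}
\end{enumerate}
The upper bounds are attained by Algorithm S.
\end{theorem}
\begin{IEEEproof}
Choose $\alpha_-\in(1,\alpha)$, and $\alpha_+>\alpha$ with $\alpha_+^2q_{00}<1$. By~\eqref{eq:rate}, $R_-$ and $R_+$ are fixed positive multiples of $\Lambda$, and $\mu$ does not depend on $\Lambda$ or $n$. Part 1) follows from Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}, since the terms $\ln(n\mu)$ are absorbed when $\Lambda\le cn^2/\ln^2n$.

In part 2), we have $\ln(n\mu/\varepsilon)\le2\ln(1/\varepsilon)$. The first assertion thus follows from Theorems~\ref{thm:lower} and~\ref{thm:robust}, together with $J_\varepsilon^*\ge J_0^*$. Under the hypothesis of the second assertion, $L_+/\ln(1/\varepsilon)$ can be made arbitrarily small by increasing $C$, so Corollary~\ref{cor:upper} applies.
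\end{IEEEproof}

\subsection{Anytime and event-triggered algorithms}
The plants of Assumption~\ref{ass:gauss} satisfy the Lyapunov hypotheses of~\cite{qg13,qmg15}, with $V(x)=|x|$ and the control law $u=-Ax$. A direct evaluation of that law takes at least on the order of $n^2$ logic operations. The algorithms in those works perform one evaluation for each calculated input, and use the buffer to move this effort in time. Algorithm S shows that working with sequences can also reduce the total effort, to $O(n\ln n)$ operations per sample for an exact model.

Theorem~\ref{thm:main} also limits such savings. For these plants, tolerating a model error of size $n^{-C}$ already requires a speed of order $n^2/\ln^2n$. This applies to every scheme covered by Definition~\ref{def:alg}, including event-triggered ones whose triggering test is free.

\subsection{The data-rate theorem}
Suppose instead that computation is free and communication is limited. The ball of radius $2$ has a net of mesh $1/(6\alpha)$ with at most $(1+24\alpha)^n$ points. Transmit the nearest point $\hat x$ and apply $u=-A\hat x$. If $\|A\|\le3\alpha$, this keeps $|x(k)|\le2$ for every $\varepsilon\le1/4$. Thus $O(n)$ \emph{bits} per sample give a constant cost and a constant robustness margin.

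In contrast, take $\Lambda=\lfloor n^{3/2}\rfloor$ in Theorem~\ref{thm:main}. With this many \emph{operations} per sample, both $\ln J_0^*$ and the logarithm of the inverse of the best robustness margin are $n^{1/2+o(1)}$. The two resources have nearly the same threshold for nominal stabilization, but they behave very differently above it.

\section{Conclusions}
\label{sec:concl}
For fully actuated Gaussian plants and a fixed Markovian availability pattern with $\alpha^2q_{00}<1$, we have determined how processor speed trades against disturbance gain and robustness, up to a factor of order $\ln^3n$. Closing this gap remains open. The converse concerns dense random plants, and structured plants can be much cheaper to control. The sufficient condition of Theorem~\ref{thm:upper} covers every controllable plant, but we have not determined the least stabilizing rate for the worst plant of a given order.

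\appendices
\section{Proof of Lemma~\ref{lem:circuit}}
\label{app:circuit}
Let $Z$ map the basis vector with index $(i,t)$ to the one with index $(i,t+1)$, or to zero if $t=\nu_i-1$. Define $Z'$ in the same way from the $\nu_i'$. Then $A\Cc-\Cc Z$ has at most $m$ nonzero columns, and $\Oc A-Z'^\top\Oc$ has at most $m$ nonzero rows. Each of $ZM$ and $MZ'^\top$ therefore differs from $\Cc^{-1}A^{F+1}\Oc^{-1}$ by a matrix of rank at most $m$. Hence $ZM-MZ'^\top$ has rank at most $2m$.

Extend $M$ by zero to all integer values of $t$ and $t'$. For $t,t'\ge0$, put
\[
 D_{(i,t),(i',t')}=M_{(i,t-1),(i',t')}-M_{(i,t),(i',t'-1)}.
\]
This vanishes unless $t\le\nu_i$ and $t'\le\nu'_{i'}$. On that range, $D$ is the matrix $ZM-MZ'^\top$ bordered by $m$ rows and $m$ columns. Thus $D$ has rank at most $4m$, and $\|D\|\le2\|M\|$. A singular value decomposition gives $D=\sum_{l=1}^{4m}g_lh_l^\top$, with $|g_l|\le2^{P+1}$ and $|h_l|\le1$. We extend these vectors by zero. Telescoping gives
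\[
 -M_{(i,t),(i',t')}=\sum_{\tau=0}^tD_{(i,t-\tau),(i',t'+1+\tau)},
\]
and therefore
\begin{equation}
\label{eq:conv}
 -(My)(i,t)=\sum_{l=1}^{4m}\sum_{\tau=0}^tg_l(i,t-\tau)f_l(\tau),\qquad
 f_l(\tau)=\sum_{i'=1}^m\sum_{t'=0}^{\nu'_{i'}-1}h_l(i',t'+1+\tau)\,y(i',t').
\end{equation}

Round the entries of $g_l$ and $h_l$, off-line, to multiples of $2^{-8P}$. Each output in~\eqref{eq:conv} is a sum of at most $4n^3$ triple products. It changes by at most $4n^3\,2^P2^{P+2}2^{-8P}\le2^{-P}$. Let $\vec u$ be the exact value of the rounded expression. All numbers involved have $O(P)$ digits.

The calculation consists of one convolution of length $O(\nu'_{i'})$ for each pair $(l,i')$, one of length $O(\nu_i)$ for each pair $(l,i)$, and $O(nm)$ additions. The lengths sum to $O(nm)$. To compute a convolution of length $\ell$, split both sequences into positive and negative parts, and pack each part into an integer with $O(P)$ digits per entry. The result is read off from four products of $O(\ell P)$-digit integers. Two $q$-digit integers can be multiplied by a Boolean circuit of size $O(q\ln q)$~\cite{hh21}. The total, including the writing of the output digits, is $O(nmP\ln(nP))$.

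\section{Proof of Lemma~\ref{lem:krylov}}
\label{app:krylov}
Here and in Appendix~\ref{app:window} we use the following standard property. It follows by induction from rotation invariance; see~\cite{ch21,bhsw20}.
\begin{itemize}
\item[(F3)] Let $o_1,o_2,\dots$ be orthonormal, with each $o_l$ a function of $Ao_1,\dots,Ao_{l-1}$. Conditionally on $Ao_1,\dots,Ao_l$, the restriction of $A$ to the orthogonal complement of $o_1,\dots,o_l$ has independent centered Gaussian entries of variance $\alpha^2/n$, in any orthonormal basis determined by these data.
\end{itemize}

Let $z_1,\dots,z_n$ be the columns of $\Cc$, so that $z_{l+m}=Az_l$. Let $o_l$ be their Gram--Schmidt vectors. By (F3) and induction, the $z_l$ are almost surely linearly independent. Let $\mathcal{K}_t$ be the span of the first $\min\{tm,n\}$ of them.

For $1\le t<\nu$, put $m'=\min\{m,n-tm\}$ and $U=[o_{(t-1)m+1}\ \cdots\ o_{(t-1)m+m'}]$. Both $U$ and $\mathcal{K}_t$ are determined by $Ao_1,\dots,Ao_{(t-1)m}$. By (F3), the projection of $AU$ onto $\mathcal{K}_t^\perp$ is conditionally an $(n-tm)\times m'$ Gaussian matrix with entries of variance $\alpha^2/n$. Each of its columns is within distance $n^{-9/2}$ of the span of the others with probability at most $n^{-4}$. Its least singular value is at least the smallest of these distances divided by $\sqrt{m'}$. It is thus at least $n^{-5}$, except with probability $n^{-3}$. A union bound shows that this holds for all pairs $(m,t)$ with probability at least $1-1/n$. Assume this, and also $\|A\|\le3\alpha$.

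Let $\lambda_t$ be the largest norm of the coefficient vector, in the basis $(z_l)$, of a unit vector in $\mathcal{K}_t$. Then $\lambda_1=1$ and $\lambda_\nu=\|\Cc^{-1}\|$. Since $\mathcal{K}_{t+1}=\mathcal{K}_t+\operatorname{range}(AU)$, a unit vector in $\mathcal{K}_{t+1}$ can be written as $Ay+y'$, with $y\in\operatorname{range}(U)\subset\mathcal{K}_t$ and $y'\in\mathcal{K}_t$. Projecting onto $\mathcal{K}_t^\perp$ gives $|y|\le n^5$, and so $|y'|\le1+3\alpha n^5$. The coefficients of $Ay$ are those of $y$, shifted by $m$ places. Hence $\lambda_{t+1}\le n^6\lambda_t$ for large $n$. The same argument applies to $A^\top$, which has the same distribution as $A$.

\section{Proof of Lemma~\ref{lem:window}}
\label{app:window}
A plain counting argument meets two obstacles. The plant itself multiplies by $A$ at every step, and the algorithm may exploit this. Moreover, the digit positions, the initial state and the previously buffered inputs can carry unboundedly much information about $A$. We deal with the first obstacle in Lemma~\ref{lem:gauss}. We deal with the second by comparing independent copies of the loop, whose differences have a short description.

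\subsection{Two probability estimates}
Fix $b'\in(b,\alpha)$, and $\gamma\in(0,1/8]$ such that
\[
 \varrho\eq\frac{b'^2}{\alpha^2(1-4\gamma)}<1 .
\]
For $1\le T\le H$, put $j=\lfloor\gamma n/T\rfloor\ge1$, so that $\gamma n/2\le jT\le\gamma n$. Given vectors $z_1,z_2,\dots$, let $d_l$ be the distance from $z_l$ to the span of its predecessors.

\begin{lem}
\label{lem:gauss}
Let $z_1,\dots,z_j$ be fixed and linearly independent. For $1\le l\le jT$, let
$z_{l+j}=Az_l+\psi_l(z_1,\dots,z_{l+j-1})$, where the maps $\psi_l$ are fixed. Then, with respect to $A$ and with $c_1=\gamma^2\ln(1/\varrho)/4$,
\[
 \Prob\Big\{\prod_{i=1}^jd_{jT+i}\le b'^{\,jT}\prod_{i=1}^jd_i\Big\}\le e^{-c_1n^2}.
\]
\end{lem}
\begin{IEEEproof}
Let $o_l$ be the Gram--Schmidt vectors. Condition on $Ao_1,\dots,Ao_{l-1}$. This fixes $z_1,\dots,z_{l+j-1}$, and $z_{l+j}$ equals $d_lAo_l$ plus a fixed vector. By (F3), $nd_{l+j}^2/(\alpha^2d_l^2)$ is a noncentral chi-square variable with $f=n-(l+j-1)\ge(1-2\gamma)n$ degrees of freedom. In particular, all $d_l$ are almost surely positive.

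A noncentral chi-square variable stochastically dominates the central one, whose moment of order $-H$ is $\prod_{i=1}^H(f-2i)^{-1}\le((1-4\gamma)n)^{-H}$. The conditional expectation of $(b'd_l/d_{l+j})^{2H}$ is thus at most $\varrho^H$. Consequently,
\[
 \E\Big\{\prod_{l=1}^{jT}(b'd_l/d_{l+j})^{2H}\Big\}\le\varrho^{HjT}\le e^{-c_1n^2}.
\]
The product telescopes, and Markov's inequality gives the result.
\end{IEEEproof}

\begin{lem}
\label{lem:cube}
Let $d$ be the distance from a uniform point $v\in\mathcal{W}$ to a fixed affine subspace of dimension at most $n/2$. Then $\Prob\{d\le\rho\}\le(6\rho)^{n/2}$ for $0\le\rho\le1/6$, and $\E\{(6d)^{-n/4}\}\le2$.
\end{lem}
\begin{IEEEproof}
Let $f\ge n/2$ be the codimension, and let the rows of $\Pi\in\R^{f\times n}$ be an orthonormal basis of the normal space. By the Cauchy--Binet formula, some $f\times f$ minor of $\Pi$ has modulus at least $2^{-n/2}\ge2^{-f}$. Conditioning on the other coordinates of $v$ shows that $\Pi v$ has density at most $n^{f/2}$. A ball of radius $\rho$ in $\R^f$ has volume at most $(2\pi e/f)^{f/2}\rho^f$. Since $\sqrt{4\pi e}<6$, the first claim follows. It implies $\Prob\{(6d)^{-n/4}>t\}\le t^{-2}$ for $t\ge1$, which gives the second.
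\end{IEEEproof}

For $T=0$, \eqref{eq:window} follows from Lemma~\ref{lem:cube} applied to a single point, provided that $\beta\le1/2$. Assume henceforth that $T\ge1$ and, by (F1), that $\|A\|\le n$.

\subsection{Removing the supervisor and the fine digits}
There are at most $e^{\beta nT}$ sequences of messages at times $k+1,\dots,k+T$. By a union bound, it suffices to bound the probability in~\eqref{eq:window} by $e^{-2\beta nT}$ when any one such sequence is imposed. The instructions and erasures are then fixed. Results and states from times up to $k$ are constants, and division by $s$ only shifts digit positions. The loop takes the form
\begin{equation}
\label{eq:segment}
 \xi(0)=\bar u(0)+v(0),\qquad \xi(t)=A\xi(t-1)+\bar u(t)+\hat u(t)+\eta v(t),\quad1\le t\le T .
\end{equation}
The $\bar u(t)$ are arbitrary deterministic vectors. The $\hat u(t)$ are sums of entries produced by a fixed list of at most $G$ instructions, and $\hat u(t)$ depends only on digits of $\xi(0),\dots,\xi(t-1)$. We call such a system a \emph{segment}. It is \emph{coarse} if it neither reads nor writes at positions below $-n^3$.

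Let $\delta=2^{-n^3}$. Modify a given segment as follows, and call the new state $\xi'$. Entries at positions below $-n^3$ are omitted, and the instructions read the digits of
\[
 y(t)=\delta\lfloor\xi'(t)/\delta\rfloor+\zeta(t).
\]
The floor is taken componentwise, and the $\zeta(t)$ are uniform on $[0,\delta)^n$, independent of each other and of $v$. The digits of $y(t)$ at positions from $-n^3$ upward are those of $\xi'(t)$. The remaining ones are those of $\zeta(t)$. Given $\zeta$, the modified system is therefore a coarse segment.

We compare the laws of $y$ and $\xi$. Given the past of the modified system, $\xi'(t)$ is uniform on a cube of side $\ell\ge2^{1-n}/\sqrt n$. The original segment, if it had the history $y(0),\dots,y(t-1)$, would produce a point uniform on a translate of that cube. The two centers are at most $\|A\|\sqrt n\,\delta+G\delta\le n^3\delta$ apart. The conditional density of $y(t)$ equals $\ell^{-n}$ on each $\delta$-cell inside the first cube. Thus the two conditional densities both equal $\ell^{-n}$ on a cube of side $\ell-2(n^3+1)\delta$. Their total variation distance is at most $2n(n^3+1)\delta/\ell$. By averaging, this bound persists if we condition on the past of $y$ alone. Summing over $t$, the laws of the sequences $y$ and $\xi$ are within $2^{-n^3/2}$ in total variation.

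Since $|y(t)-\xi'(t)|\le\sqrt n\,\delta$ and $T\le n$, it now suffices to show that, with high probability, every coarse segment satisfies
\begin{equation}
\label{eq:goal}
 \Prob\{\mathcal{E}\}\le e^{-3\beta nT},\qquad
 \mathcal{E}\eq\Big\{|\xi(T)|\le b^T/24,\ \ \max_{t\le T}|\xi(t)|<2^{n^2+1}\Big\}.
\end{equation}

\subsection{A short description of the differences between copies}
Run $j+1$ copies $\xi^0,\dots,\xi^j$ of a coarse segment, with the same $A$ and independent disturbances $v^0,\dots,v^j$. For $1\le i\le j$, put $z_{tj+i}=\xi^i(t)-\xi^0(t)$. The vectors $\bar u$ cancel in~\eqref{eq:segment}, leaving
\begin{equation}
\label{eq:diff}
\begin{split}
 z_i&=v^i(0)-v^0(0),\\
 z_{tj+i}&=Az_{(t-1)j+i}+\big(\hat u^i(t)-\hat u^0(t)\big)+\eta\big(v^i(t)-v^0(t)\big).
\end{split}
\end{equation}
A \emph{decoder} assigns to each pair $(t,i)$ a map from $(z_1,\dots,z_{tj})$ to $\R^n$. We claim that there is a family $\mathcal{D}$ of at most $n^{C_0G}$ decoders, with $C_0$ absolute, such that whenever $\mathcal{E}$ occurs in all copies, some member of $\mathcal{D}$ returns $\hat u^i(t)-\hat u^0(t)$ for all $(t,i)$. The family depends only on $n$, $T$ and $G$. The member may depend on $A$, the segment and the disturbances.

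To prove this, put $K=2n^2$ and suppose that $\mathcal{E}$ occurs in all copies. Every state digit at a position above $K$ then equals the digit at position $K$. Thus the positions which are read may be capped at $K$. By~\eqref{eq:diff}, the components of $\hat u^i(t)-\hat u^0(t)$ have modulus below $2^{K-1}$. They are determined by their residues modulo $2^K$, to which entries at positions from $K$ upward do not contribute. Hence only positions in $[-n^3,K]$ need to be described.

Now consider an operand which is the digit at position $p$ of component $h$ of $\xi(t)$. Its values in the $j+1$ copies form the word
\[
 \big(\dig_p(\chi),\ \dig_p(\chi+z_{tj+1,h}),\ \dots,\ \dig_p(\chi+z_{tj+j,h})\big),\qquad\chi=\xi^0_h(t).
\]
The decoder does not know $\chi$. However, as a function of $\chi\in\R$, this word is a right-continuous step function of period $2^{p+1}$, with at most $2(j+1)$ jumps per period. It takes at most $2(j+1)$ values, and the set of these values is determined by $p$ and the differences. The actual word is specified by its rank in the lexicographic order of this set.

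A member of $\mathcal{D}$ consists of a list of $G$ instructions, padded if necessary and with positions in $[-n^3,K]$, together with one rank for each digit operand. It recovers the operands in all copies, executes the instructions, and returns the input differences reduced modulo $2^K$ to $[-2^{K-1},2^{K-1})$. A rank which is out of range selects the first word. Each instruction is described by a bounded number of fields: times, components, positions, ranks, pointers to earlier instructions, constants, a sign and a Boolean function. Each field takes $O(n^3)$ values. This proves the claim.

\subsection{Counting}
Fix $T$ and $\eta$, and regard $A$ and $v^0,\dots,v^j$ as independent random elements. Each decoder generates a sequence $(z_l)$ through~\eqref{eq:diff}, with its own outputs in place of $\hat u^i(t)-\hat u^0(t)$. Let $\mathcal{B}$ be the event that the sequence generated by some member of $\mathcal{D}$ satisfies
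\[
 \prod_{i=1}^jd_{jT+i}\le(b^T/12)^j .
\]
This event does not refer to any particular segment.

The distances $d_1,\dots,d_j$ are common to all decoders. Applying Lemma~\ref{lem:cube} successively to $v^1(0),\dots,v^j(0)$ gives $\E\{\prod_{i\le j}(6d_i)^{-n/4}\}\le2^j$. By Markov's inequality, for $n\ge4$,
\[
 \Prob\Big\{\prod_{i=1}^jd_i\le\big((b/b')^T/12\big)^j\Big\}\le(b/b')^{njT/4}.
\]
For fixed disturbances and a fixed decoder, Lemma~\ref{lem:gauss} applies to the generated sequence. Choose $c_0=\min\{1/8,c_1/(2C_0)\}$. Since $jT\ge\gamma n/2$, there is $c_2>0$ such that
\[
 \Prob\{\mathcal{B}\}\le(b/b')^{\gamma n^2/8}+n^{C_0G}e^{-c_1n^2}\le e^{-2c_2n^2}.
\]
Apply Markov's inequality and take a union bound over the $2H$ pairs $(T,\eta)$. With high probability, $A$ satisfies $\Prob\{\mathcal{B}\,|\,A\}\le e^{-c_2n^2}$ for all these pairs.

Fix such an $A$ with $\|A\|\le n$, and take any coarse segment, which may depend on $A$. Suppose that $\mathcal{E}$ occurs in all copies. By the claim and induction on $t$, some decoder generates the true differences. These satisfy $d_{jT+i}\le|z_{jT+i}|\le b^T/12$, so $\mathcal{B}$ occurs. The copies are independent, and therefore
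\[
 \Prob\{\mathcal{E}\}^{j+1}\le e^{-c_2n^2}.
\]
Finally, $j+1\le n/T$, so $\Prob\{\mathcal{E}\}\le e^{-c_2nT}$. This gives~\eqref{eq:goal} for $\beta\le c_2/3$ and completes the proof.

\end{document}
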